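\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\wt}{\operatorname{wt}}

\title{A Short Classical Proof that No Extremal Hermitian Self-Dual Code over $GF(4)$ Has Length $12m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kalra and Prakash that there is no linear Hermitian self-dual $[12m,6m,4m+2]$ code over $GF(4)$ for any $m\geq1$. The only result from coding theory that we use is the MacWilliams identity. One $4\times4$ matrix replaces the stabilizer formalism of the original proof, and a degree count replaces Gleason's theorem and the formula for the extremal Gleason coefficients. A small variation of the argument also excludes extremal Hermitian self-dual codes over $GF(4)$ of lengths $26$, $38$ and $40$.
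\end{abstract}

\tableofcontents

\section{Introduction}

A Hermitian self-dual code over $GF(4)$ of length $n$ has minimum distance at most $2\lfloor n/6\rfloor+2$ \cite{MOSW}, and is called \emph{extremal} when equality holds. Searches showed that there are no extremal codes of length $12$ \cite{MOSW} or $24$ \cite{LP}. Kalra and Prakash \cite{KP} explained both facts by proving that no extremal code has length divisible by $12$.

Their proof, which is the only one we know of, finds two incompatible signs for the value $A(1,i/\sqrt3)$ of the weight enumerator. On one side, they attach a stabilizer state to the code and fix the signs of its stabilizers by a rule of Rall \cite{Rall}. The value is then proportional to a success probability in magic state distillation, so it is non-negative. On the other side, they expand $A$ by Gleason's theorem and quote the formula of \cite{MOSW} for the coefficients, which rests on B\"urmann--Lagrange inversion. The last coefficient is an alternating sum, and it makes the value negative. Prakash and Zurel \cite{PZ} have since developed related constraints for binary and ternary codes.

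We keep the inequality of \cite{KP}, the point of evaluation, and the final alternating-sum argument. What we change is the derivation of each side. For the inequality, we sum the entries of a Kronecker power of a positive semidefinite $4\times4$ matrix over pairs of codewords. For the value, we write the extremal enumerator as a sum of three copies of a truncated binomial series, which all agree at $(1,i/\sqrt3)$. Each step takes a few lines, and neither requires quantum mechanics, invariant rings or series inversion.

Both steps have classical precedents. Summing a positive semidefinite kernel over a code is the idea behind Delsarte's inequalities \cite{Delsarte}. Divisibility and degree counting were used by Duursma \cite{Duursma} to reprove the Mallows--Sloane bounds. Our formula for the enumerator is a three-term analogue of the Chaundy--Bullard identity \cite{CB}, which writes $1$ as a sum of two truncated binomial series with suitable prefactors.

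Section \ref{sec:review} fixes notation. We prove the inequality in Section \ref{sec:positivity}, find the enumerator in Section \ref{sec:enumerator}, and deduce the theorem in Section \ref{sec:bounds}. Section \ref{sec:other}, on which nothing else depends, treats lengths $26$, $38$ and $40$. Section \ref{sec:discussion} contains closing remarks.

\section{Review of self-dual codes and weight enumerators}
\label{sec:review}

Write $GF(4)=\{0,1,\omega,\omega^2\}$, with $\omega^2=\omega+1$ and $\bar a=a^2$. A code $\mathcal C$ is a linear subspace of $GF(4)^n$, and its dual is taken with respect to the Hermitian form $\langle u,v\rangle=\sum_j u_j\bar v_j$. The code is \textbf{self-orthogonal} if $\mathcal C\subseteq\mathcal C^\perp$ and \textbf{self-dual} if $\mathcal C=\mathcal C^\perp$. Its \textbf{weight enumerator} is
\begin{equation}
A(x,y)=\sum_{c\in\mathcal C}x^{n-\wt(c)}y^{\wt(c)},
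\end{equation}
where $\wt$ is the Hamming weight.

Suppose $\mathcal C$ is self-dual. All its weights are even, because $\langle c,c\rangle$ is $\wt(c)$ modulo $2$. Hence $A(x,y)=A(x,-y)$. The MacWilliams identity \cite[Ch.~5]{MS} states that $A(x,y)=A\left(\frac{x+3y}{2},\frac{x-y}{2}\right)$. Combining the two gives
\begin{equation}
A\circ\rho=A,\qquad\text{where}\qquad
\rho^{\pm1}(x,y)=\left(\frac{x\mp3y}{2},\frac{y\pm x}{2}\right).
\label{eq:rho}
\end{equation}
The linear map $\rho$ satisfies $\rho^3=-I$.

\section{Positivity from a $4\times4$ matrix}
\label{sec:positivity}

The following inequality is the success-probability constraint of \cite{KP}.

\begin{lemma}
\label{lem:positive}
If $\mathcal C$ is self-orthogonal, then $A(1,it)\geq0$ for $0\leq t\leq1/\sqrt3$.
\end{lemma}

\begin{proof}
Let $\chi$ be the additive character of $GF(4)$ with $\chi(0)=\chi(\omega^2)=1$ and $\chi(1)=\chi(\omega)=-1$. For $a,b\in GF(4)$, put
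\[
G_{ab}=\chi\bigl(\langle a,a+b\rangle\bigr)\,(it)^{\wt(a+b)}.
\]
With rows and columns in the order $0,1,\omega,\omega^2$, this reads
\begin{equation}
G=I+itS,\qquad
S=\begin{pmatrix}0&1&1&1\\-1&0&-1&1\\-1&1&0&-1\\-1&-1&1&0\end{pmatrix}.
\end{equation}
Since $S^T=-S$ and $SS^T=3I$, the matrix $G$ is Hermitian with eigenvalues $1\pm\sqrt3\,t\geq0$. Therefore $G^{\otimes n}$ is positive semidefinite. Its $(u,v)$ entry is $\chi(\langle u,u+v\rangle)(it)^{\wt(u+v)}$, and the character equals $1$ when $u,v\in\mathcal C$. Applying it to the indicator vector $\mathbf 1_{\mathcal C}$, we obtain
\[
0\leq\mathbf 1_{\mathcal C}^T\,G^{\otimes n}\,\mathbf 1_{\mathcal C}
=\sum_{u,v\in\mathcal C}(it)^{\wt(u+v)}=|\mathcal C|\,A(1,it).\qedhere
\]
\end{proof}

\section{Extremal enumerators from a degree count}
\label{sec:enumerator}

Fix $k\geq1$. Let $b_r=\binom{2k+r-1}{r}$, so that $\sum_{r\geq0}b_rz^r=(1-z)^{-2k}$, and define the homogeneous polynomial of degree $6k$
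\begin{equation}
F(x,y)=(x^2-y^2)^{2k}\sum_{r=0}^{k-1}b_r\,x^{2k-2r}y^{2r}.
\label{eq:F}
\end{equation}

\begin{lemma}
\label{lem:three}
If $\mathcal C$ is self-dual of length $6k$ and has minimum distance greater than $2k$, then
\begin{equation}
A=F+F\circ\rho+F\circ\rho^{-1}.
\label{eq:three}
\end{equation}
\end{lemma}

\begin{proof}
Call the right-hand side $E$. It is invariant under $\rho$, since $\rho^3=-I$ and $F$ has even degree. We expand it at $x=1$ in powers of $y$.

The sum in \eqref{eq:F} is the series for $(1-y^2)^{-2k}$, cut off just before the term $b_ky^{2k}$. Thus
\[
F(1,y)=1-b_k\,y^{2k}+O(y^{2k+1}).
\]
The map $\rho^{\pm1}$ turns $x^2-y^2$ into $\mp2y(x\mp y)$, and sends the point $(1,0)$ to $(\frac12,\pm\frac12)$. Thus
\[
F\bigl(\rho^{\pm1}(1,y)\bigr)=(b_0+\dots+b_{k-1})\,y^{2k}+O(y^{2k+1}).
\]
By Pascal's rule, $b_0+\dots+b_{k-1}=\binom{3k-1}{k-1}=\frac12\binom{3k-1}{k}=\frac12b_k$. The terms in $y^{2k}$ therefore cancel, and $E(1,y)=1+O(y^{2k+1})$.

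By hypothesis $A(1,y)=1+O(y^{2k+1})$ too, so $y^{2k+1}$ divides $A-E$. Since $A-E$ is invariant under $\rho^{\pm1}$, it is also divisible by $(y+x)^{2k+1}$ and $(y-x)^{2k+1}$. These three coprime factors have total degree $6k+3$, whereas $A-E$ is homogeneous of degree $6k$. Hence $A=E$.
\end{proof}

The choice of $F$ comes from partial fractions. After division by $y^{2k}(x^2-y^2)^{2k}$, the three terms of \eqref{eq:three} are the polar parts at $y=0$, $y=-x$ and $y=x$.

\begin{example}
For $k=1$ we have $F=x^2(x^2-y^2)^2$, and \eqref{eq:three} gives
\[
x^2(x^2-y^2)^2+y^2(x-y)^2(x-3y)^2+y^2(x+y)^2(x+3y)^2=x^6+45x^2y^4+18y^6,
\]
the weight enumerator of the hexacode.
\end{example}

\section{Bounds for self-dual codes}
\label{sec:bounds}

The two lemmas now give the theorem of Kalra and Prakash.

\begin{theorem}[\cite{KP}]
\label{thm:main}
For every $m\geq1$, a Hermitian self-dual code over $GF(4)$ of length $12m$ has minimum distance at most $4m$. In particular, it is not extremal.
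\end{theorem}

\begin{proof}
Suppose the distance exceeds $4m$, and apply Lemma \ref{lem:three} with $k=2m$. The point $p=(1,i/\sqrt3)$ satisfies $\rho(p)=e^{-i\pi/3}p$. As $F$ has degree $6k$, the three terms of \eqref{eq:three} are equal at $p$, and so
\begin{equation}
A(p)=3F(p)=3\left(\frac43\right)^{2k}\sum_{r=0}^{k-1}(-1)^r\,\frac{b_r}{3^r}.
\label{eq:value}
\end{equation}
The terms of this sum increase strictly in absolute value, because
\[
\frac{b_r/3^r}{b_{r-1}/3^{r-1}}=\frac{2k+r-1}{3r}>1\qquad\text{for }1\leq r\leq k-1.
\]
Since $k$ is even, they split into consecutive pairs, each with negative sum. Hence $A(p)<0$, which contradicts Lemma \ref{lem:positive}.
\end{proof}

For $m=1$, Equation \eqref{eq:value} gives $3\,(4/3)^4\,(1-4/3)=-256/81$, in agreement with \cite{KP}.

\subsection{Lengths $26$, $38$ and $40$}
\label{sec:other}

When $6\nmid n$, the enumerator vanishes at $p$, so the inequality $A(p)\geq0$ says nothing. We can still apply Lemma \ref{lem:positive} as $t$ approaches $1/\sqrt3$.

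\begin{theorem}
\label{thm:other}
There is no Hermitian self-dual code over $GF(4)$ with parameters $[26,13,10]$, $[38,19,14]$ or $[40,20,14]$.
\end{theorem}

\begin{proof}
In each case $n=6k+2s$, with $k$ even and $s\in\{1,2\}$, and the distance is $2k+2$. Redefine $b_r$ by $\sum_r b_rz^r=(1+3z)^{-s}(1-z)^{-2k}$, define $F$ by \eqref{eq:F}, and put
\[
H=F+F\circ\rho+F\circ\rho^{-1}+\lambda\,y^{2k}(x^2-y^2)^{2k},
\qquad\lambda=b_k-2\sum_{r<k}b_r.
\]
Both $H$ and $x^2+3y^2$ are invariant under $\rho$ and even in $y$. The expansions in the proof of Lemma \ref{lem:three} still hold, with the leading $1$ in $F(1,y)$ replaced by $(1+3y^2)^{-s}$. By the choice of $\lambda$ and evenness,
\[
H(1,y)=(1+3y^2)^{-s}+O(y^{2k+2}).
\]
So $A-(x^2+3y^2)^sH$ is divisible by $y^{2k+2}$, and by invariance also by $(y\pm x)^{2k+2}$. It vanishes, since $n<6k+6$.

Lemma \ref{lem:positive} now gives $H(1,it)\geq0$ for $0\leq t<1/\sqrt3$, and therefore $H(p)\geq0$. Evaluating as in \eqref{eq:value}, we find
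\[
H(p)=\left(-\frac{16}{27}\right)^kT,\qquad
T=\sum_{r=0}^kb_r\left(3(-3)^{k-r}-2\right).
\]
As $k$ is even, $T$ must be non-negative. However, its values are as follows.
\[
\begin{array}{ccclr}
\toprule
n&k&s&b_0,\dots,b_k&T\\
\midrule
26&4&1&1,\ 5,\ 21,\ 57,\ 159&-117\\
38&6&1&1,\ 9,\ 51,\ 211,\ 732,\ 2172,\ 5860&-9348\\
40&6&2&1,\ 6,\ 33,\ 112,\ 396,\ 984,\ 2908&-1560\\
\bottomrule
\end{array}
\]
This is a contradiction in all three cases.
\end{proof}

Length $26$ was first excluded by \"Osterg{\aa}rd \cite{Ostergard}, using a computer search. We have not found the other two cases in the literature, although they are consequences of the constraint in \cite{KP}. Harada \cite[Table 8]{Harada} lists the best minimum distance at length $40$ as either $12$ or $14$, so it is $12$.

\section{Discussion}
\label{sec:discussion}

Kalra and Prakash asked for a classical combinatorial reason why $A(1,i/\sqrt3)$ cannot be negative. The proof of Lemma \ref{lem:positive} gives a classical reason in the form of a sum of squares. At $t=1/\sqrt3$ we have $G^2=2G$, so
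\[
2^n\,|\mathcal C|\,A(1,i/\sqrt3)=\bigl\|G^{\otimes n}\mathbf 1_{\mathcal C}\bigr\|^2.
\]
We do not know whether this number counts a natural family of objects. The matrix $G$ is itself extracted from their argument: it is the Gram matrix of the operators $I,iX,iZ,iY$ in the noisy magic state $\frac12(I+t(X+Y+Z))$.

The proof also shows why the theorem fails for additive codes. The dodecacode \cite{CRSS} is an even additive code of length $12$ and distance $6$, self-dual for the trace inner product, and its enumerator satisfies Lemma \ref{lem:three}. But trace orthogonality only gives $\langle u,v\rangle\in\{0,1\}$. Since $\chi(1)=-1$, the signs in the proof of Lemma \ref{lem:positive} no longer disappear.

\end{document}
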